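# Lower bounds for the computational cost of coordinate descent on structured optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Accelerated Coordinate Descent Method (ACDM) of Nesterov and Stich minimizes a convex function $F(Ax,x)$ of $n$ variables by $O(\sum_i (L_iR^2/\epsilon)^{1/2})$ linear updates of stored products $Ax$. We show that these updates are necessary even if full gradients, memory and all other computations are free. Among methods that form their test points from coordinate vectors by linear combinations, the bound is optimal up to a factor $O(\ln^2 n)$, provided that all ratios $L_iR^2/\epsilon$ lie between an absolute constant and $n^{1/4}$. This holds for deterministic methods, and for randomized methods that succeed against a resisting oracle. We prove that ACDM is one of them. For randomized methods facing a function fixed in advance, we obtain the lower bound with exponent $1/3$ instead of $1/2$. For tall matrices and moderate accuracy, we also reduce online matrix-vector multiplication to minimization against a resisting oracle by an arbitrary program.

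**Keywords:** Convex optimization, structural optimization, coordinate descent methods, lower complexity bounds, resisting oracle

## 1 Introduction

**Motivation.** Consider the problem

$$\min_{x\in\mathbb R^n}\,[f(x)=F(Ax,x)],\tag{1.1}$$

where $A$ is a known dense $m\times n$-matrix, and the convex function $F$ is given by a first-order oracle of cost $O(m+n)$. Let $L_i$ be the coordinate Lipschitz constants of $\nabla f$, and let $R$ bound the norm of a solution. Nesterov and Stich [17] solve (1.1) with accuracy $\epsilon$ in

$$O\Big((m+n)\,\frac{S_{1/2}R}{\epsilon^{1/2}}\Big)\tag{1.2}$$

operations, where $S_\beta=\sum_i L_i^\beta$ (see also [1]). Each iteration has two expensive parts: computing a partial derivative, and updating the stored products $Ax$. Can the total cost (1.2) be reduced?

The known lower bounds restrict the information available to the method. Lee and Sidford [10] and Hannah, Feng and Yin [8] treat methods that move in the span of the computed partial gradients. Dorn et al. [5] proved that every randomized method needs $\Omega(n\min\{n,\kappa^{1/2}\})$ function values, where $\kappa=LR^2/\epsilon$ and $L$ is the Lipschitz constant of the gradient. Their functions are quadratic, so the bound also applies to partial derivatives. In [4, 18], the matrix is accessible only through products.

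In problem (1.1), however, the matrix is known, and one call of the oracle determines the *full* gradient of $f$. A method may exploit it through greedy rules, sketches or preconditioners. With full gradients, a quadratic function is identified by $n+1$ calls, and the classical lower bound $\Omega(\min\{n,\kappa^{1/2}\})$ on the number of calls [14, 15] never exceeds order $n$.

In this paper we bound the other part of the cost. We give the gradients away and count only the *updates*, that is, the linear combinations of two stored vectors used for preparing the test points. Assume that $2^{22}\le L_iR^2/\epsilon\le n^{1/4}$ for all $i$. We prove that

$$\Omega\Big(\frac{S_{1/2}R}{\epsilon^{1/2}\ln^2n}\Big)\tag{1.3}$$

updates are necessary for every deterministic method, and for every randomized method that succeeds against a resisting oracle. ACDM belongs to the second family, so (1.2) is optimal there up to logarithms. If the function must be fixed before a randomized method starts, we prove the weaker bound

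$$\Omega\Big(\frac{S_{1/3}R^{2/3}}{\epsilon^{1/3}\ln^2n}\Big).\tag{1.4}$$

To our knowledge, these are the first lower bounds superlinear in $n$ on the number of updates of methods with full gradients and unlimited memory.

Several tools are borrowed. We use the chain functions of [14, 15] with the dead zones of [20], and matching pursuit [11]. The proof of (1.4) uses a variant of the wall function of [3] and smoothing as in [7]. Forcing informative queries to solve a problem of linear algebra is an idea from the memory lower bounds of [12]. The new element behind (1.3) is to give each link of the chain two different directions. One is revealed by the gradient. The other opens the next link, and the oracle keeps turning it away from the test points. This remains possible until the method has built an approximation of the first direction.

**Contents.** In Section 2 we describe the model and analyze ACDM against a resisting oracle. Sections 3 and 4 prove (1.3) and (1.4). In Section 5 we drop the restriction to linear updates. For $m\ge n^2$ and $\kappa\le n^{2/7}$, a program that succeeds against a resisting oracle in time $T\ge mn$ yields online matrix-vector multiplication in amortized time $O(T\kappa^{-1/2}\ln n)$.

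**Notation.** All norms are Euclidean, $e_i$ are the coordinate vectors, and $t_+=\max\{t,0\}$. Denote by $\mathcal F$ the class of convex differentiable functions that have a minimizer of norm at most $R$ and satisfy

$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L_i|t|,\qquad i=1,\dots,n.$$

The class $\mathcal S(L,R)$ is defined in the same way, with an $L$-Lipschitz gradient instead. Thus $\mathcal S(L,R)\subseteq\mathcal F$ if all $L_i\ge L$.

In the lower bounds, $n$ exceeds an absolute constant and $c$ denotes positive absolute constants. We do not optimize them. If $b$ is uniform on the unit sphere of a subspace of dimension at least $n/2$, then [2, Lemma 2.2]

$$\mathrm{Prob}\,(\langle b,w\rangle>t\|w\|)\le e^{-nt^2/4},\qquad w\in\mathbb R^n,\ t\ge 0.\tag{1.5}$$

## 2 Coordinate descent against a resisting oracle

A *column method* keeps a list of points $x$ together with their products $Ax$. Initially the list consists of $0,e_1,\dots,e_n$.

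- An *update* appends a linear combination of two listed points, with arbitrary real coefficients. In the accounting of [17], it costs $\Theta(m+n)$.
- The method may ask for $f(x)$ and $\nabla f(x)$ at any listed point, which is then called a *test point*.
- These calls, random choices and all other computations are free. The output $\hat x$ may be any vector.

The cost of the method is its worst-case number of updates $T$. The model covers ACDM with any rule for choosing coordinates. It also covers gradient, quasi-Newton and cutting-plane schemes, at $n$ updates per test point.

A *resisting oracle* for a class of functions is a possibly randomized rule that sees the test points so far. It answers so that some function of the class agrees with all its answers. Let $\Delta(\hat x)$ be the supremum of $f(\hat x)-\min f$ over all such functions at the end of the run. We call a method *robust* if

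$$\mathrm{Prob}\,(\Delta(\hat x)\le\epsilon)\ge\tfrac12$$

for every resisting oracle. A deterministic method is robust exactly when it finds an $\epsilon$-solution for every function of the class.

For randomized methods, robustness needs a proof, since the minimizer may depend on the random choices. Consider the method of [17] with doubled constants $L_i$.

> **Method ACDM** (2.1)
>
> Set $x_0=z_0=0$ and $B_0=0$. For $t\ge0$ iterate:
>
> 1. Find $a>0$ from $2S_{1/2}^2a^2=B_t+a$, and set $B_{t+1}=B_t+a$.
> 2. Set $y_t=(B_tx_t+az_t)/B_{t+1}$, and get $g_t=\nabla f(y_t)$.
> 3. Draw $i$ with probability $\pi_i=L_i^{1/2}/S_{1/2}$, and set $\hat g_t=g_t^{(i)}e_i/\pi_i$.
> 4. Set $x_{t+1}=y_t-\frac1{2L_i}g_t^{(i)}e_i$ and $z_{t+1}=z_t-a\hat g_t$.

**Theorem 1.** *For every resisting oracle for $\mathcal F$ and every $K\ge1$,*

$$E\,\Delta(x_K)\le 12\,S_{1/2}^2R^2/K^2.$$

*Hence (2.1) is a robust column method with $O(1+S_{1/2}R/\epsilon^{1/2})$ updates.*

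**Proof:** Fix a run, and any $f\in\mathcal F$ that agrees with it. Let $x_*$ be a minimizer with $\|x_*\|\le R$. Denote

$$d_t=a^2\|\hat g_t\|^2=\frac{B_{t+1}}{2L_i}\big(g_t^{(i)}\big)^2,\qquad \xi_t=a(\hat g_t-g_t).$$

Coordinate smoothness gives $B_{t+1}(f(y_t)-f(x_{t+1}))\ge\frac34d_t$. Since $a(y_t-z_t)=B_t(x_t-y_t)$, convexity gives

$$a\langle g_t,x_*-z_t\rangle\le af(x_*)+B_tf(x_t)-B_{t+1}f(y_t).$$

Therefore $\Psi_t=B_t(f(x_t)-f(x_*))+\frac12\|z_t-x_*\|^2$ satisfies

$$\Psi_{t+1}+\tfrac14d_t\le\Psi_t+\langle\xi_t,x_*-z_t\rangle.$$

Summing over $t<K$ and taking the supremum over $f$, we get

$$B_K\Delta(x_K)+\tfrac14\sum_td_t\le\tfrac12R^2+R\,\Big\|\sum_t\xi_t\Big\|-\sum_t\langle\xi_t,z_t\rangle.$$

The answer $g_t$ is given before $i$ is drawn, so the $\xi_t$ are martingale differences. They are bounded, because gradients in $\mathcal F$ are $S_1$-Lipschitz [16]. With $G=E\sum_t d_t$, we have $E\|\sum_t\xi_t\|^2\le G$. Thus

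$$B_K\,E\Delta(x_K)\le\tfrac12R^2+RG^{1/2}-\tfrac14G\le\tfrac32R^2.$$

Finally, $B_{t+1}^{1/2}-B_t^{1/2}\ge a/(2B_{t+1}^{1/2})=(8S_{1/2}^2)^{-1/2}$, so $B_K\ge K^2/(8S_{1/2}^2)$. Each iteration needs three updates. □

**Remark 1.** Bounding the noise uniformly in $x_*$ is familiar from stochastic saddle-point methods [13]. It applies here because the oracle in (1.1) is not told which coordinate will be used.

## 3 Optimality of the number of updates

### 3.1 A family of hard functions

Let $N\ge2$ be a power of two. Define

$$\delta=2^{-11}N^{-3},\qquad\lambda=6N\delta,\qquad\zeta=\tfrac18N^{-1/2},\qquad\phi(t)=\tfrac12(|t|-2\delta)_+^2.$$

We call unit vectors $u_1,v_1,\dots,u_N,v_N$ *admissible* if $\alpha_i=\langle u_i,v_i\rangle\ge\frac12$ for all $i$, and any two vectors with different indices have scalar product at most $\delta$ in absolute value. For such a system, put

$$r_1(x)=\zeta-\langle v_1,x\rangle,\qquad r_i(x)=\alpha_{i-1}\langle u_{i-1},x\rangle-\langle v_i,x\rangle,\quad i\ge2,$$

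$$q(x)=\tfrac{1+\lambda}2\|x\|^2-\sum_{i=1}^N\phi(\langle u_i,x\rangle)+\sum_{i=1}^N\phi(r_i(x)),\tag{3.1}$$

$$f(x)=2^{-10}\max_{0\le\tau\le1}\Big\{(1-\tau)q(x)+\tau p(x)-\tfrac12\tau^2\Big\},\qquad p(x)=8\|x\|^2-1.\tag{3.2}$$

Let $f_j$ be obtained by deleting from (3.1) the terms $\phi(\langle u_i,x\rangle)$ with $i\ge j$ and $\phi(r_i(x))$ with $i>j$. It depends only on $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$.

**Lemma 1.** *For every admissible system the following holds.*

*(a) We have $f\in\mathcal S(1,1)$ and $f\ge0$. If $\|x\|\ge1$, then $f(x)=2^{-10}(p(x)-\frac12)$.*

*(b) If $|\langle u_i,x\rangle|\le\delta$ for $i\ge j$ and $|\langle v_i,x\rangle|\le\delta$ for $i>j$, then $f$ and $f_j$ have the same value and gradient at $x$.*

*(c) If $\|x\|>1$ or $|\langle u_N,x\rangle|\le\delta$, then $f(x)-\min f>2^{-20}N^{-2}$.*

**Proof:** (a) Put $w_i=v_i-\alpha_iu_i$. Then $w_i\perp u_i$ and $\|w_i\|\le1$. For $i\ne l$ we have $|\langle u_i,w_l\rangle|\le2\delta$ and $|\langle w_i,w_l\rangle|\le4\delta$. Bounding the norms of the Gram matrices by their absolute row sums, we get

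$$\sum_i\big(\langle u_i,x\rangle^2+\langle w_i,x\rangle^2\big)\le(1+\lambda)\|x\|^2,\qquad\sum_i\langle v_i,x\rangle^2\le(1+\lambda)\|x\|^2.\tag{3.3}$$

The function $\frac12t^2-\phi(t)$ is convex and nonnegative. Hence $q$ is convex, and

$$q(x)\ge\tfrac12\sum_i\langle w_i,x\rangle^2+\sum_i\phi(r_i(x))\ge0.\tag{3.4}$$

By (3.3), $\nabla q$ is Lipschitz with constant $5(1+\lambda)\le6$. Also $q(0)\le\frac12\zeta^2$ and $\|\nabla q(0)\|\le\zeta$. So $q(x)\le4\|x\|^2$ for $\|x\|\ge1$.

The function $f$ is convex, and $2^{10}f\ge q$. The optimal $\tau$ in (3.2) is the projection of $p(x)-q(x)$ onto $[0,1]$, which equals one for $\|x\|\ge1$. Moreover,

$$2^{10}\nabla f=(1-\tau)\nabla q+\tau\nabla p.$$

In the unit ball $\|\nabla p-\nabla q\|\le23$, so this gradient is Lipschitz with constant $16+23^2<2^{10}$. Outside the ball, $2^{10}f>6>q(0)=2^{10}f(0)$. Thus $f$ has a minimizer in the ball.

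(b) The arguments of all deleted terms lie in $[-2\delta,2\delta]$, where $\phi=\phi'=0$.

(c) Let $\bar x=\sum_ic_iu_i$ with $c_i=\zeta/\alpha_i$. Then $\sum_i c_i^2\le\frac1{16}$ and $\sum_i c_i\le\frac14N^{1/2}$. Since $\|\bar x\|^2\le(1+\lambda)\sum_i c_i^2\le\frac18$, we have $p(\bar x)\le0$ and $2^{10}f(\bar x)=q(\bar x)$. With $\theta=\frac14\delta N^{1/2}$,

$$|\langle u_i,\bar x\rangle-c_i|\le\theta,\qquad|\langle v_i,\bar x\rangle-\zeta|\le\theta,\qquad|r_i(\bar x)|\le2\theta.$$

In particular, $\phi(\langle u_i,\bar x\rangle)\ge\frac12c_i^2-c_i(\theta+2\delta)$. Consequently,

$$q(\bar x)\le\tfrac{3\lambda}2\sum_ic_i^2+(\theta+2\delta)\sum_ic_i+2N\theta^2\le2N\delta=2^{-10}N^{-2}.$$

This settles the case $\|x\|>1$. Now let $|\langle u_N,x\rangle|\le\delta$. We have the identity

$$\sum_ir_i(x)+\sum_i\langle w_i,x\rangle=\zeta-\alpha_N\langle u_N,x\rangle.$$

So the $2N$ numbers $|\langle w_i,x\rangle|$ and $(|r_i(x)|-2\delta)_+$ sum to at least $\zeta-3N\delta\ge\frac34\zeta$. By (3.4) and the Cauchy–Schwarz inequality,

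$$2^{10}f(x)\ge q(x)\ge\frac{(3\zeta/4)^2}{4N}>2^{-9}N^{-2}.\qquad\square$$

### 3.2 Resisting oracle

Put $\sigma=\delta/8$. The oracle keeps a finite subset $D$ of the unit ball, initially empty. It consumes a sequence of *targets* $b$ with $\frac12<\|b\|\le1$. For the current target it keeps a residual $y$, initially equal to $b$. The target is *exhausted* when $\|y\|^2<\frac34\|b\|^2$. The residual is changed only by the following procedure.

> **Reduce:** While the target is not exhausted and some $d\in D\cup(-D)$ has $\langle y,d\rangle>\sigma$, replace $y$ by $y-\sigma d$.

> **Stage $j=1,\dots,N-1$ of the oracle** (3.5)
>
> 1. Take a new target and apply Reduce. Repeat until some target is not exhausted. Set $v_j=u_j=y/\|y\|$.
> 2. Treat each test point $x$ as follows.
>    - If $\|x\|>1$, answer by the formula of Lemma 1(a).
>    - Otherwise add $x$ to $D$ and apply Reduce. If the target is not exhausted, reset $u_j=y/\|y\|$ and answer by $f_j$.
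>    - If the target is exhausted, *close* the stage: keep the last $u_j$, add $u_j$ and $v_j$ to $D$, and pass $x$ to the next stage.

Instead of $u_j$ and $v_j$, the oracle may add to $D$ any points of the unit ball within distance $\sigma$ of them. This freedom is used in Section 5. After closing stage $N-1$, the oracle completes the system as in the proof below and answers by $f$.

We assume that

$$n\ge2^{40}N^6\ln n.\tag{3.6}$$

**Lemma 2.** *Let (3.6) hold, and let there be at most $2n^2$ test points. Then each target undergoes at most $\sigma^{-2}$ steps of Reduce, and all answers agree with a function (3.2). If the method stops before $N-1$ stages are closed, this function can be chosen so that*

$$f(\hat x)-\min f>2^{-20}N^{-2}.$$

**Proof:** Each step decreases $\|y\|^2$ by at least $\sigma^2$, which proves the first claim.

Let $y^0$ be the residual that defines $v_j$. Let $y$ be the residual that defines the current $u_j$, obtained $l$ steps later. When $u_j$ was set, we had $|\langle y,d\rangle|\le\sigma$ for all $d\in D$. Hence

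$$\langle y,y^0\rangle\ge\|y\|^2-l\sigma^2\ge2\|y\|^2-\|y^0\|^2\ge\tfrac12\|b\|^2.$$

Both residuals have norm at most $\|b\|$, so $\alpha_j\ge\frac12$.

Both residuals also have norm greater than $\frac14$. So each of $u_j,v_j$ has absolute scalar product at most $4\sigma$ with every point that was in $D$ when that vector was last set. In particular, its absolute scalar products with $u_i,v_i$, $i<j$, are at most $5\sigma\le\delta$.

At any moment of stage $j$, we can complete the system by choosing unit vectors $u_i=v_i$ successively for $i>j$. We require absolute scalar products at most $\delta$ with all points of $D$, with all earlier vectors of the system, and with $\hat x$ if the method has stopped and $\|\hat x\|\le1$. There are at most $n^3$ conditions. By (1.5) and (3.6), a random unit vector satisfies them with positive probability.

The resulting system is admissible. Every point of the unit ball answered in a stage $i$ satisfies the assumptions of Lemma 1(b) with index $i$. So all answers agree with $f$. The last claim follows from Lemma 1(c). □

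### 3.3 Counting the updates

To exhaust a random target, the method must combine many of its old vectors. Denote $k=\lfloor n/(512\ln n)\rfloor$.

**Lemma 3.** *Let $b$ be uniform on the unit sphere of a subspace of dimension at least $n/2$. Fix at most $n^3$ vectors of this subspace. With probability at least $1-e^{-n/128}$, the projection of $b$ onto the span of any $k$ or fewer of them has norm less than $\frac12$.*

**Proof:** The unit sphere of each span has a $\frac12$-net of size at most $5^k$. If the projection has norm at least $\frac12$, some point of the net has scalar product at least $\frac14$ with $b$. By (1.5), the total probability is at most $(5n^3)^ke^{-n/64}\le e^{-n/128}$. □

**Theorem 2.** *Let $\kappa=LR^2/\epsilon\ge2^{22}$. Every robust column method for $\mathcal S(L,R)$ has*

$$T\ge\frac{cn}{\ln n}\,\min\Big\{\kappa^{1/2},\Big(\frac n{\ln n}\Big)^{1/6}\Big\}.$$

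**Proof:** Rescaling changes only the lengths of the initial vectors, which play no role. So let $L=R=1$. We may assume $T\le n^2$. Let $N\ge2$ be the largest power of two that satisfies (3.6) and $2^{20}N^2\le\kappa$. Run the oracle (3.5) with independent targets, uniform on the unit sphere.

At the moment a target $b$ is drawn, call the points of the list and of $D$ *old*. There are at most $n^3$ of them, and they are independent of $b$. Suppose that $b$ is exhausted after $r$ further updates. These updates use at most $2r$ old points, and all new points lie in their span. By Lemma 2, the vector $b-y$ lies in the span of at most $2r+\sigma^{-2}$ old points. Since $\|y\|^2<\frac34$, the projection of $b$ onto this span has norm greater than $\frac12$.

By (3.6), we have $\sigma^{-2}\le k/2$. So, by Lemma 3, a target is exhausted with $r\le k/4$ with probability at most $e^{-n/128}$. In particular, Step 1 of (3.5) terminates almost surely.

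By Lemma 2, a robust method closes $N-1$ stages with probability at least $\frac12$. Hence, with positive probability, each of the first $N-1$ targets is exhausted and takes more than $k/4$ updates. These periods are disjoint, so $T\ge(N-1)k/4$. □

**Corollary 1.** *Let $2^{22}\le L_iR^2/\epsilon\le n^{1/4}$ for all $i$. Then every robust column method for $\mathcal F$ has*

$$T\ge\frac{c\,S_{1/2}R}{\epsilon^{1/2}\ln^2n}.$$

**Proof:** Order the numbers $\ell_i=(L_iR^2/\epsilon)^{1/2}$ decreasingly, and let $s$ maximize $s\ell_s$. Then $\sum_i\ell_i\le s\ell_s(1+\ln n)$. Since $1\le\ell_i\le n^{1/8}$, we get $s\ge n^{7/8}/(1+\ln n)$. Hence $\ell_s\le(s/\ln s)^{1/6}$ for large $n$.

A function of the first $s$ variables from $\mathcal S(L_s,R)$ belongs to $\mathcal F$. Deleting the other coordinates gives a robust column method in $\mathbb R^s$. By Theorem 2, $T\ge cs\ell_s/\ln s$. □

**Remark 2.** The initial list enters the proof only through its size. Polynomially many free precomputed products $Ax$ therefore change only the constants.

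## 4 Functions fixed in advance

The oracle (3.5) chooses $u_j$ after seeing the test points. A fixed function cannot do this. Instead, we protect each link by a wall, with heights decreasing along the chain. This costs smoothness.

**Theorem 3.** *Let $\kappa=LR^2/\epsilon\ge2^{22}$. Suppose that a randomized column method finds an $\epsilon$-solution with probability at least $\frac12$ for each $f\in\mathcal S(L,R)$. Then*

$$T\ge\frac{cn}{\ln n}\,\min\Big\{\kappa^{1/3},\Big(\frac n{\ln n}\Big)^{1/4}\Big\}.$$

**Proof:** Assume $T\le n^2$. Let $N\ge2$ be the largest integer with $2^{11}N^3\le\kappa$ and $2^{40}N^4\ln n\le n$. Put

$$\mu=\tfrac18N^{-3/2},\qquad\eta=\tfrac18\mu N^{-1/2},\qquad\Lambda=32N/\mu.$$

Let $v_1,\dots,v_N$ be a uniformly random orthonormal system, and let $V_j$ be the span of its first $j$ vectors. Define

$$\omega_j(x)=\max\{\langle w,x\rangle:\ \|w\|\le1,\ |\langle w,v_i\rangle|\le\eta\ \text{ for } i\le j\},$$

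$$h_j(x)=\max\Big\{4N(\|x\|-2),\ \max_{i\le j}\big[(N-i)(\mu+\omega_j(x))-\langle v_i,x\rangle\big]\Big\},$$

$$g_j(x)=\min_y\Big\{h_j(y)+\tfrac\Lambda2\|y-x\|^2\Big\}.\tag{4.1}$$

Note that $\mathrm{dist}(x,V_j)\le\omega_j(x)\le\|x\|$ and $\omega_N\le\omega_j$. The function $g_j$ is convex, has a $\Lambda$-Lipschitz gradient, and has the same minimum and minimizers as $h_j$. Since $h_j$ is $4N$-Lipschitz, the optimal $y$ in (4.1) satisfies $\|y-x\|\le\mu/8$.

*Accuracy.* For $\bar x=N^{-1/2}\sum_iv_i$ we have $\omega_N(\bar x)\le\mu/8$, so $h_N(\bar x)\le-\frac34N^{-1/2}$. Hence all minimizers of $g_N$ have norm less than two.

Suppose that $|\langle v_N,x\rangle|\le\eta\|x\|$, and let $y$ be optimal in (4.1) for $j=N$. If $\|y\|\ge2$, then $g_N(x)\ge0$. Otherwise $g_N(x)\ge-\langle v_N,y\rangle\ge-\mu/2$. In both cases,

$$g_N(x)-\min g_N>\tfrac12N^{-1/2}.\tag{4.2}$$

Since $4\Lambda/(\frac12N^{-1/2})=2^{11}N^3\le\kappa$, we may rescale so that $L=\Lambda$, $R=2$ and $\epsilon\le\frac12N^{-1/2}$.

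*Auxiliary run.* Keep a counter $j$, initially one. At a test point $x$, increase $j$ as long as $j<N$ and

$$\langle v_j,x\rangle>\mathrm{dist}(x,V_j).\tag{4.3}$$

Then answer by $g_j$. We show that, with high probability, these answers agree with $g_N$.

If $\|x\|>5$, only the first term of $h_j$ and of $h_N$ matters, and the answers agree. Let $\|x\|\le5$ and $j<N$, and let $y$ be optimal in (4.1). The vector $\Lambda(x-y)$ is a convex combination of subgradients of the active terms of $h_j$ at $y$. By averaging, we may assume that all of them use the same maximizer $w$ in the definition of $\omega_j(y)$. Suppose that

$$|\langle v_i,w\rangle|\le\eta,\qquad|\langle v_i,y\rangle|\le6\eta,\qquad i>j.\tag{4.4}$$

Then $\omega_N(y)=\omega_j(y)$ and $w\in\partial\omega_N(y)$. Since (4.3) fails, $\langle v_j,y\rangle\le\omega_j(y)+\mu/4$. So at $y$, each term of $h_N$ with index $i>j$ exceeds the term with index $j$ by at most

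$$-\mu-\omega_j(y)+\langle v_j,y\rangle+6\eta\le0.$$

Thus $h_N(y)=h_j(y)$ and $\Lambda(x-y)\in\partial h_N(y)$. Therefore $g_N$ and $g_j$ have the same value and gradient at $x$.

The history of the auxiliary run, up to an answer given with counter $j$, depends only on $v_1,\dots,v_j$ and the random choices of the method. Given these, each $v_i$ with $i>j$ is uniform on the unit sphere of $V_j^\perp$. By (1.5) and a union bound, the following holds with probability at least $\frac78$: all conditions (4.4) are satisfied, and $|\langle v_N,\hat x\rangle|\le\eta\|\hat x\|$ if the final counter is less than $N$. On this event the auxiliary run coincides with the run on $g_N$. By (4.2), the counter reaches $N$ with probability at least $\frac38$.

*Counting.* When the counter becomes $j$, the vector $v_j$ is conditionally uniform on the unit sphere of $V_{j-1}^\perp$. Project all listed points onto this subspace. If $x$ satisfies (4.3), its projection $x'$ has $\langle v_j,x'\rangle>\|x'\|/\sqrt2$. After $r$ further updates, $x'$ lies in the span of at most $2r+1$ of the projected old points.

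By Lemma 3, except with probability $Ne^{-n/128}$, every increase of the counter takes more than $k/4$ updates. Hence $T\ge(N-1)k/4$. □

The bound (1.4) follows by the proof of Corollary 1 with $\ell_i=(L_iR^2/\epsilon)^{1/3}$.

## 5 Arbitrary programs

A general program may use fast matrix multiplication, and it may call the oracle of $F$ at points $(s,x)$ with $s\ne Ax$. For such programs we prove a reduction from *online* matrix-vector multiplication [9], where each product must be returned before the next vector arrives. We assume nothing about the complexity of that problem, so the reduction alone is not a numerical lower bound.

We use a random-access machine with words of $O(\ln n)$ bits. The entries of test points $(s,x)$ belong to $h\mathbb Z\cap[-1/h,1/h]$, where $1/h$ is a power of two bounded by a polynomial in $n$. A call costs $m+n$. It returns $F$ and $\nabla F$ as floating-point numbers with absolute error at most $h$. Robustness is defined as before, over all convex differentiable $F$ that agree with the answers up to $h$ and satisfy $F(Ax,x)\in\mathcal S(1,1)$.

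**Theorem 4.** *Let $n^2\le m\le n^{O(1)}$ and $2^{22}\le\kappa\le n^{2/7}$. Suppose that a randomized program with worst-case running time $T\ge mn$ is robust with $\epsilon=1/\kappa$ for every $A\in\{1,2\}^{m\times n}$. Then any $M\in\{0,1\}^{m\times n}$ can be multiplied online, over the integers, by $m$ vectors from $\{0,1\}^n$ in amortized time*

$$O(T\kappa^{-1/2}\ln n)$$

*per vector. All products are correct with probability at least $\frac23$.*

**Proof:** If $T>mn^2$, ordinary multiplication suffices. Otherwise each run makes at most $T/m\le n^2$ calls. Let $N$ be the largest power of two with $2^{20}N^2\le\kappa$. Then $N^7\le n$, and (3.6) holds for large $n$. Let $A$ be $M$ plus the matrix of ones. It suffices to multiply by $A$.

*Step 1: points with $s\ne Ax$.* Write $\rho=s-Ax$. Let $W$ be the smallest power of two with $W\ge16n/h^3$. For $f$ from (3.2), define

$$F(s,x)=E\max\Big\{f(x)+2+\xi_0,\ \max_{1\le l\le m}\max_{\pm}\big(\pm W^l\rho^{(l)}+\xi_{\pm l}\big)\Big\},$$

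where the $\xi$'s are independent and uniform on $[-\frac12,\frac12]$. This function is convex. It is differentiable because ties have probability zero. If one term, without its noise, leads all others by more than one, then $F$ locally equals that term.

If $\rho=0$, the leading term is $f(x)+2$. At any other test point, we have $\rho\in h\mathbb Z^m$, $\|\rho\|_\infty\le3n/h$ and $f(x)+2\le4n/h^2$. The leading term is then $W^l|\rho^{(l)}|$, where $l$ is the last index with $\rho^{(l)}\ne0$. This answer does not depend on $f$. So we pass to the oracle (3.5) only the test points with $s=Ax$.

To find $l$, we use random checks as in [6]. Draw integers $t_1,\dots,t_m$ from a large polynomial range, and precompute the suffix sums of the rows of $A$ with weights $t_i$. Binary search on the tests $\sum_{i\ge l}t_i\rho^{(i)}\ne0$ takes time $O(m+n\ln m)$. The error-free simulation is independent of the $t_i$ and, once truncated as below, has polynomial length. So all tests are correct with probability at least $0.9$. Evaluating $f_j$ and $\nabla f_j$ to accuracy $h$ takes time $O(nN)$. Thus, apart from Reduce, a call is simulated in time $O(m)$.

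*Step 2: from targets to products.* Scale a nonzero input vector by a power of two to obtain a target $b$. When it is exhausted, $b-y$ is a combination of $O(N^6)$ points of $D$. If their products with $A$ are known, we obtain $A(b-y)$ in time $O(mN^6)$. If $y\ne0$, scale it by a power of two and use it as the next target.

After $O(\ln n)$ targets, the unresolved part of the input has norm less than $1/(8\sqrt n)$. Rounding then gives the exact product. In total we need at most $Q=O(m\ln n)$ targets. We put into $D$ copies of $u_j,v_j$ rounded towards zero to $O(\ln n)$ binary digits. Hence all residuals stay on a fixed grid with $O(\ln n)$ digits.

*Step 3: products with points of $D$.* For test points, the program itself supplies $s=Ax$. For the rounded $u_j,v_j$, we use batching. Keep $n$ independent runs of the program, each with its own oracle (3.5), and send successive targets to them cyclically. A run is suspended when its oracle needs a new target. After each cycle, multiply $A$ by the at most $2n$ new rounded vectors. By Strassen's algorithm [19], this costs $O(mn^{1.81})$ per cycle.

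A run that has closed $N-1$ stages is replaced by a fresh one. A run that stops earlier is also replaced, and the fresh run receives its unfinished target.

*Step 4: total time.* Each run faces a resisting oracle, since its targets depend only on its own earlier test points and on independent randomness. Imagine that the runs still active at the end are continued with random targets. By Lemma 2, each run closes $N-1$ stages with probability at least $\frac12$, conditionally on the history before its start. At most $n+Q/(N-1)$ runs can do so. Hence the expected number of runs is $O(Q/N)$, and each costs $O(T)$ apart from Reduce.

Procedure Reduce needs one scalar product per call. It also needs $O(N^6)$ scans of $D$ each time a target is given to a run, and a scan costs $O(nT/m)$. So the expected amortized time per target is

$$O\big(T/N+N^6nT/m+mN^6+mn^{0.81}\big)=O(T/N),$$

because $m\ge n^2$, $T\ge mn$ and $N^7\le n$. It remains to stop the simulation at ten times the bound on its expected total time. □

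Conversely, in exact arithmetic the Fast Gradient Method [15] solves these problems with $O(\kappa^{1/2})$ online products by $A$ and $A^T$. So improving on it in this setting requires faster multiplication.

Our results leave three questions open:

- the true exponent, between $1/3$ and $1/2$, for randomized column methods on functions fixed in advance;
- the number of updates at high accuracy, beyond the ranges of Theorems 2 and 3;
- a version of Theorem 4 for square matrices, or for well-conditioned $F$ (ours has exponentially large slopes away from the set $s=Ax$).
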